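\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cov}{\operatorname{cover}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The Large-Market Limit of Batched Network Formation Is Uncomputable Beyond Two Learning Tasks per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A manager who pairs workers into teams, batch after batch, must learn their latent types from joint outcomes alone. We study this problem in the weighted stochastic block model when the pool grows and each agent's workload stays fixed. Optimal output per agent then converges. We ask whether its limit can be calculated from the model's parameters, with the number of types part of the input.

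For Gaussian outcomes we settle the question for every batch schedule: the limit is computable if and only if each agent performs at most two tasks before the last batch. With two batches and three tasks in the first, no algorithm can separate economies in which the second batch attains almost the full-information output from economies in which it yields almost nothing. The pool size needed to approach the limit has no computable bound. There is also an economy in which a continuum of agents, paired by measure-preserving matchings, earns almost a full batch more per agent than any finite pool. For binary outcomes with success probabilities arbitrarily close to one half, four tasks in the first batch, and a second-batch workload that is part of the input, the gain over random assignment cannot be approximated within any constant factor. The proofs construct block models that reward prescribed local network patterns, and then apply the undecidability theorem behind the refutation of the Aldous--Lyons conjecture.
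\end{abstract}

\section{Introduction}

Firms, schools and platforms decide who works or interacts with whom. The value of a pairing depends on traits that the decision maker cannot see, and her evidence about them comes from earlier pairings. Each network she forms therefore serves two purposes. It produces output now, and it is the experiment from which later networks are designed.

\citet{XZ25} formalize this problem with a \textit{weighted stochastic block model (WSBM)}. Agents have one of $K$ latent types, the outcome of a pair depends on its two types through an unrestricted matrix, and the network is revised in batches under workload constraints. They design a policy by passing to a large-pool limit in which the statistical problem becomes Gaussian. The premise, shared by much work on learning in markets, is that a large market is simpler than a small one.

Their motivation for sparse networks is that an agent can handle only so many tasks, however large the pool. Their analysis nevertheless lets workloads grow logarithmically with the pool. We hold workloads fixed. Types then cannot in general be recovered, and the design of the early networks affects output at first order. The basic question is how much output the best policy attains. One would like a formula, or at least an algorithm, that returns the large-market value from the type distribution and the production matrix.

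We determine exactly when such an algorithm exists for Gaussian outcomes. If each agent performs at most two tasks before the last batch, the large-market value is computable (Theorem~\ref{thm:two}). If agents perform three or more, it is not, even when the decision maker knows every parameter (Theorem~\ref{thm:main}). The failure is large. Normalize mean outcomes to $[0,1]$ and give each agent $d\ge3$ tasks in each of $T\ge2$ batches. No algorithm can tell whether optimal regret per agent is at most about $d$ or at least about $2d$. With one task per batch and $T\ge4$, the corresponding numbers are three and four.

The usual substitutes for a formula fail as well. The problem for any given pool can be solved to any precision, but no computable bound tells us how large a pool is representative (Corollary~\ref{cor}). A continuum of agents can give the wrong answer: in some economy it saves almost a full batch of regret relative to every finite pool (Theorem~\ref{thm:continuum}). Nor does uncomputability require precise signals. It also occurs for nearly uninformative binary outcomes, when a pilot batch of four tasks per agent is followed by a long second batch (Theorem~\ref{thm:binary}).

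The main step is a realization result (Proposition~\ref{prop:realize}). Take any finite list of rooted network patterns in which the root uses its whole workload up to a given batch. We construct a WSBM in which an agent's productive trait is learned by that batch essentially when, and only when, the agent is the root of one of these patterns. The ``only when'' part holds against all adaptive policies. Optimal network formation thus contains the problem of maximizing a local statistic over finite graphs of bounded degree, which is now known to be undecidable.

The negative results concern the worst case over unrestricted production matrices. The economies we construct have very many types, and the Gaussian ones have small noise. We claim no hardness for a fixed $K$ or for workloads that grow with the pool.

\subsubsection*{Related literature}

Our setting is that of \citet{XZ25}, which builds on the team production model of \citet{Bon21}. In later work, \citet{XZ26} derive a sequential Gaussian limit experiment and show that regret per interaction vanishes as batches grow. Neither paper characterizes optimal output at fixed workloads.

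Sharp results on matching while learning are available under further structure. \citet{JKK21} obtain the leading term of regret for a continuum of long-lived workers when job types are observed. \citet{JKKL18} and \citet{EBK22} study teams with two latent types and noiseless outcomes. \citet{GILL19} find the optimal order of regret in a two-community block model with a cap on the use of each node. Our results show that no computable characterization extends these to arbitrary block models at fixed workloads.

Undecidability is familiar in planning with an unbounded horizon \citep{MHC03}. Here two batches suffice, and the unbounded quantity is the number of ex ante identical agents. Our source of undecidability is the work of \citet{BCLV24} and \citet{BCV25}, which adapts \citet{JNVWY20} to refute the conjecture of \citet{AL07}. \citet{LTV25} deduce that local statistics of unlabeled bounded-degree graphs cannot be effectively approximated; see \citet{Cs11} for an earlier undecidability result on graph limits. Proposition~\ref{prop:graphs} is a variant of this known graph-theoretic consequence, proved here in the form we need. Our contribution is the passage from such statements to Bayesian learning with independent types and noisy pair outcomes, together with the exact workload threshold. The constructions borrow three classical devices: random labels for finding subgraphs \citep{AYZ95}, random masks that cancel in a sum \citep{Ch88}, and parity gadgets \citep{CFI92}.

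Section~\ref{sec:model} presents the model. Section~\ref{sec:motifs} connects learning to network patterns. Section~\ref{sec:results} states the main theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\section{Online Network Formation}\label{sec:model}

\subsection{Setup}

There are $n$ agents with independent types $Z_i\in\{1,\dots,K\}$ drawn from $\pi$. A task performed by agents of types $a$ and $b$ has mean outcome $\theta(a,b)=\theta(b,a)\in[0,1]$. Given the types, outcomes are independent across tasks. In a \textit{Gaussian economy} they have law $\mathcal N(\theta(a,b),\sigma^2)$ with $\sigma>0$. In a \textit{binary economy} they are Bernoulli, with $0<\theta(a,b)<1$. All parameters are rational and known to the decision maker. We write $\bar\theta=\sum_{a,b}\pi(a)\pi(b)\theta(a,b)$.

A \textit{schedule} is a list $(d_1,\dots,d_T)$ of positive integers, with cumulative workloads $D_t=d_1+\dots+d_t$ and $D_0=0$. In batch $t$, a policy chooses a simple graph $G_t$ on the agents with maximum degree at most $d_t$. The choice may depend on all earlier networks and outcomes and on independent randomization. Each edge performs one task, and a pair may be used again in later batches.

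\subsection{Network Formation in a Large Market}

Crediting each outcome to both participants, optimal output per agent is
\[
V_n=\sup_{\text{policies}}\ \E\Bigg[\frac2n\sum_{t=1}^T\sum_{ij\in G_t}\theta(Z_i,Z_j)\Bigg]\in[0,D_T].
\]
A pool can be split and its parts managed separately, so $nV_n$ is superadditive. By Fekete's lemma,
\[
V=\lim_{n\to\infty}V_n=\sup_nV_n .
\]
The same argument gives a limit $V^*$ for an oracle who observes the types. The \textit{optimal regret} is $\Reg=V^*-V$. We call $V$ \textit{computable} on a class of economies if an algorithm, given an economy in the class and a rational $\epsilon>0$, returns $V$ to within $\epsilon$.

\begin{remark}\label{rem:finite}
Each $V_n$ is computable. With finitely many possible outcomes it is the value of a finite dynamic program. Gaussian outcomes can be replaced by finitely many bins. From a sufficiently fine bin one can simulate an outcome whose law is within any prescribed total variation distance of the true law, for every type pair, and there are at most $nD_T/2$ tasks.
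\end{remark}

\subsection{Network Formation with a Continuum of Agents}

A \textit{$D$-network} is a probability space $\Omega$ of agents with $D$ measure-preserving involutions that give each agent $D$ distinct partners other than itself. For finite $\Omega$ with the uniform measure, this is a union of $D$ disjoint perfect matchings. For atomless $\Omega$, it is a network on a continuum of agents.

Fix $s<T$. A \textit{local plan} uses the matchings of a $D_s$-network in batches $1,\dots,s$. It then gives each agent a label from a finite set, as a function of the matchings and outcomes within a fixed distance of that agent. In the remaining batches, agents with the same label are paired at random.

To evaluate the plan, draw an agent from $\Omega$ and generate types and outcomes in its neighborhood from the model. Let $Z$ and $\Lambda$ be its type and label, and let $(Z',\Lambda')$ be an independent copy. The \textit{value} of the plan is
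\begin{equation}\label{eq:plan}
D_s\bar\theta+(D_T-D_s)\sum_y\Pr(\Lambda=y)\,\E\big[\theta(Z,Z')\mid\Lambda=\Lambda'=y\big].
\end{equation}
If $\Omega$ is finite and uniform, the law of large numbers shows that \eqref{eq:plan} is the limiting output from running the plan on many disjoint copies of $\Omega$. It is then at most $V$. For atomless $\Omega$ we take \eqref{eq:plan} as the definition of output, following the usual convention that population shares equal probabilities.

\section{Learning via Network Motifs}\label{sec:motifs}

A \textit{motif} is a finite connected simple graph with a root. A \textit{copy} of it in a graph $G$ is an isomorphic subgraph, not necessarily induced. Given a finite family $\cH$ of motifs, a vertex is \textit{covered} if it is the root of a copy of some $H\in\cH$. The \textit{coverage} $\cov_{\cH}(G)$ is the share of covered vertices, or their measure in a $D$-network.

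\subsection{An Economy That Rewards Given Motifs}\label{sec:construction}

Each agent will have a productive \textit{skill}, a \textit{tag}, and a table of \textit{keys}. Output is high when two skills agree. The keys perturb mean outcomes slightly, and the perturbations reveal a skill when combined along a motif.

Fix a small rational $\eta>0$, a large integer $Q$ and a larger prime $p$. Regard $[Q]=\{1,\dots,Q\}$ as a subset of the field $\F_p$, and number the edges of each motif $1,2,\dots$. A \textit{template} is a pair $\tau=(H,f)$ with $H\in\cH$ and $f$ an injection from its vertices into $[Q]$. Let $\cP$ be the set of templates and $r_\tau$ the image of the root. Let $A_\tau$ be the symmetric $Q\times Q$ matrix over $\F_p$ with entry $j$ at $(f(h),f(h'))$ when $hh'$ is the $j$th edge of $H$, and zero elsewhere.

A type is a triple $z=(x,u,k)$. The skill $x$ and tag $u$ are independent and uniform on $[Q]$. Given these, the keys $k\in\F_p^{\cP\times[Q]}$ are uniform subject to
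\begin{equation}\label{eq:keys}
\sum_{w\in[Q]}A_\tau(u,w)\,k(\tau,w)=x\,\one\{u=r_\tau\}\qquad\text{for all }\tau\in\cP .
\end{equation}
The number of solutions does not depend on $(x,u)$, so all types are equally likely. The \textit{message} of a pair is
\[
W(z,z')=\big(k(\tau,u')+k'(\tau,u)\big)_{\tau\in\cP}\in\F_p^{\cP}.
\]
With $\phi$ an injection from $\F_p^{\cP}$ into the rationals in $[0,1)$, set
\begin{equation}\label{eq:theta}
\theta(z,z')=(1-\eta)\one\{x=x'\}+\eta\,\phi\big(W(z,z')\big).
\end{equation}

\begin{proposition}\label{prop:realize}
Fix a schedule, a batch $s<T$ with $D_s\ge2$, a finite family $\cH$ of motifs whose roots have degree $D_s$, and a rational $\epsilon>0$. One can compute $\eta,Q,p,\sigma$ such that the Gaussian economy \eqref{eq:theta} has $V^*\ge D_T-\epsilon$ and the following properties.
\begin{itemize}
\item[(i)] Every $D_s$-network with coverage $c$ supports a local plan of value at least $(D_T-D_s)c-\epsilon$.
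\item[(ii)] For every $n$ and every policy, expected output per agent in batches $1,\dots,s+1$ is at most
\[
d_{s+1}\,\E\big[\cov_{\cH}(G_1\cup\dots\cup G_s)\big]+\epsilon .
\]
\end{itemize}
\end{proposition}

Part (i) comes from adding the constraints \eqref{eq:keys} over a copy of a motif. For part (ii), we show that messages are uniform noise except along such copies and near repeated tags. A policy could try to create repeated tags deliberately. We show that it cannot do so for more than a small share of agents, because almost all tags remain hidden until batch $s$ is over.

\begin{remark}
The proposition already shows that a random first network can waste almost a full batch. Let $s=1$ and $d_1\ge2$, and take the complete bipartite graph $K_{d_1,d_1}$ as the only motif. Starting with disjoint copies of it gives limiting regret at most $d_1+\epsilon$. A random $d_1$-regular graph has $o(n)$ vertices on four-cycles, so any policy that starts with one has limiting regret at least $d_1+d_2-2\epsilon$.
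\end{remark}

\subsection{Coverage as an Optimization Problem}

\begin{proposition}\label{prop:graphs}
Given $D\ge3$, a rational $\epsilon>0$ and a Turing machine $M$, one can compute a finite family $\cH$ of motifs whose roots have degree $D$, with the following properties.
\begin{itemize}
\item[(i)] If $M$ halts, there are finite triangle-free $D$-networks with coverage arbitrarily close to one.
\item[(ii)] If $M$ does not halt, every finite graph of maximum degree at most $D$ has coverage at most $\epsilon$.
\item[(iii)] For some $M$ that does not halt, there is an atomless $D$-network with coverage one.
\end{itemize}
\end{proposition}

This is the only place where we use \citet{BCLV24} and \citet{BCV25}. Their result is stated in Appendix~\ref{app:graphs}.

\section{Asymptotic Results}\label{sec:results}

\subsection{The Workload Threshold}

\begin{theorem}\label{thm:main}
Fix a schedule, a batch $s<T$ with $D_s\ge3$, and a rational $\epsilon>0$. From any Turing machine $M$ one can compute a Gaussian economy with equally likely types and $V^*\ge D_T-\epsilon$ such that:
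\begin{itemize}
\item[(i)] if $M$ halts, then $V\ge D_T-D_s-\epsilon$, and hence $\Reg\le D_s+\epsilon$;
\item[(ii)] otherwise, $V\le D_T-D_{s+1}+\epsilon$, and hence $\Reg\ge D_{s+1}-2\epsilon$.
\end{itemize}
\end{theorem}

Since halting is undecidable, no algorithm approximates $V$ or $\Reg$ to within a constant smaller than $d_{s+1}/2$. For $V$ with two batches, this constant is the largest possible. Indeed, $V$ always lies in $[d_1\bar\theta,\,d_1\bar\theta+d_2]$, so reporting the midpoint errs by at most $d_2/2$. In the worst case, no algorithm improves on that guess.

The next theorem shows that three tasks are needed.

\begin{theorem}\label{thm:two}
Suppose that $D_{T-1}\le2$. From the schedule, a Gaussian or binary economy, and a rational $\epsilon>0$, one can compute $n_0$ such that $V-\epsilon\le V_n\le V$ for all $n\ge n_0$.
\end{theorem}

With two tasks per agent, the observed network consists of paths and cycles. Noise makes information decay along them, so they can be cut into pieces of computable size at little cost.

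\begin{corollary}\label{cor}
For a fixed schedule, $V$ is computable on Gaussian economies if and only if $D_{T-1}\le2$. If $D_{T-1}\ge3$ and $0<c<d_T$, no computable function of the Gaussian economy bounds the smallest $n$ with $V_n\ge V-c$.
\end{corollary}

\subsection{Asymptotic Results versus the Continuum}

\begin{theorem}\label{thm:continuum}
Fix a schedule, a batch $s<T$ with $D_s\ge3$, and $\epsilon>0$. There is a Gaussian economy in which
\[
V_n\le D_T-D_{s+1}+\epsilon\qquad\text{for every }n,
\]
while some local plan on an atomless population has value at least $D_T-D_s-\epsilon$.
\end{theorem}

The continuum plan respects the same workloads as the finite policies, and it classifies each agent from finitely many nearby outcomes. Its advantage is that it can surround almost every agent with a pattern that few agents in any finite network can have. The theorem concerns continuum models in which the decision maker chooses the matchings. It says nothing against models restricted to random matching.

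\subsection{Binary Outcomes with Weak Signals}

In Theorem~\ref{thm:main}, a single outcome carries many bits. We now consider the opposite case, in which each outcome is almost a fair coin. Let $\Gamma=V-D_T\bar\theta\ge0$ be the gain over random assignment.

\begin{theorem}\label{thm:binary}
From a Turing machine $M$ and a rational $\epsilon\in(0,1)$, one can compute a binary economy with $|\theta(a,b)-1/2|\le\epsilon$ for all $a,b$, an integer $d_2$, and a rational $\gamma_0>0$ with the following property. Under the schedule $(4,d_2)$, we have $\Gamma\ge\gamma_0$ if $M$ halts and $\Gamma\le\epsilon\gamma_0$ otherwise.
\end{theorem}

Thus no algorithm that receives the economy and $d_2$ approximates the gain from learning within any constant factor. The proof uses a separate construction, in which a symmetry cancels the lower-order terms of the relevant posterior means.

\section{Conclusion}\label{sec:conclusion}

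With bounded workloads, batched network formation always has a large-market value. For Gaussian block models, that value is computable exactly when at most two tasks per agent precede the last batch. Beyond this threshold, finite pools approach it at no computable rate, and a continuum of agents can overstate it by almost a full batch.

A computable theory of optimal network formation must therefore restrict the production matrix, restrict the admissible networks, or let workloads grow. Two questions remain open. Is the value computable for each fixed number of types, and in particular for $K=2$? Is it computable for binary outcomes when the entire schedule is fixed?

\begin{thebibliography}{99}
\bibitem[Ab\'ert et~al.(2014)]{AGV14} Ab\'ert, M., Glasner, Y., and Vir\'ag, B. (2014). Kesten's theorem for invariant random subgroups. \textit{Duke Mathematical Journal} 163, 465--488.
\bibitem[Aldous and Lyons(2007)]{AL07} Aldous, D., and Lyons, R. (2007). Processes on unimodular random networks. \textit{Electronic Journal of Probability} 12, 1454--1508.
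\bibitem[Alon et~al.(1995)]{AYZ95} Alon, N., Yuster, R., and Zwick, U. (1995). Color-coding. \textit{Journal of the ACM} 42, 844--856.
\bibitem[Birkhoff(1957)]{Bi57} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \textit{Transactions of the AMS} 85, 219--227.
\bibitem[Bonhomme(2021)]{Bon21} Bonhomme, S. (2021). Teams: Heterogeneity, sorting, and complementarity. Working paper.
\bibitem[Bowen et~al.(2024)]{BCLV24} Bowen, L., Chapman, M., Lubotzky, A., and Vidick, T. (2024). The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
\bibitem[Bowen et~al.(2025)]{BCV25} Bowen, L., Chapman, M., and Vidick, T. (2025). The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.
\bibitem[Cai et~al.(1992)]{CFI92} Cai, J.-Y., F\"urer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. \textit{Combinatorica} 12, 389--410.
\bibitem[Chaum(1988)]{Ch88} Chaum, D. (1988). The dining cryptographers problem. \textit{Journal of Cryptology} 1, 65--75.
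\bibitem[Cs\'oka(2011)]{Cs11} Cs\'oka, E. (2011). An undecidability result on limits of sparse graphs. arXiv:1108.4995.
\bibitem[Dobrushin(1970)]{Do70} Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \textit{Theory of Probability and Its Applications} 15, 458--486.
\bibitem[Eichhorn et~al.(2022)]{EBK22} Eichhorn, M., Banerjee, S., and Kempe, D. (2022). Online team formation under different synergies. arXiv:2210.05795.
\bibitem[Giraud et~al.(2019)]{GILL19} Giraud, C., Issartel, Y., Leh\'ericy, L., and Lerasle, M. (2019). Pair-matching: Link prediction with adaptive queries. arXiv:1905.07342.
\bibitem[Ji et~al.(2020)]{JNVWY20} Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020). $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\bibitem[Johari et~al.(2021)]{JKK21} Johari, R., Kamble, V., and Kanoria, Y. (2021). Matching while learning. \textit{Operations Research} 69, 655--681.
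\bibitem[Johari et~al.(2018)]{JKKL18} Johari, R., Kamble, V., Krishnaswamy, A. K., and Li, H. (2018). Exploration vs.\ exploitation in team formation. arXiv:1809.06937.
\bibitem[Lyons et~al.(2025)]{LTV25} Lyons, C., Terlov, G., and Vidny\'anszky, Z. (2025). The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.
\bibitem[Madani et~al.(2003)]{MHC03} Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. \textit{Artificial Intelligence} 147, 5--34.
\bibitem[Xu and Zhou(2025)]{XZ25} Xu, Y., and Zhou, B. (2025). Batched adaptive network formation. arXiv:2507.18961.
\bibitem[Xu and Zhou(2026)]{XZ26} Xu, Y., and Zhou, B. (2026). Sequential learning for adaptive network formation with unobserved heterogeneity. arXiv:2612.31992.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

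\subsection{Proof of Proposition~\ref{prop:realize}}

Write $D=D_s$. Let $L\ge1$ bound the number of vertices of every motif, and put $\Delta=D^{2L+1}$. This bounds the size of a ball of radius $2L$ in a graph of maximum degree at most $D$. Choose, in order:
\begin{itemize}
\item[-] $\eta=\min\{\epsilon,1\}/(4D_T)$;
\item[-] $Q>\Delta$ such that $q=1/(Q-\Delta)$ satisfies $(2\Delta)^{s+1}q\le\eta$, and $L^2/Q\le\eta/3$;
\item[-] a prime $p>Q+L^2$ with $|\cP|Q/p\le\eta/3$;
\item[-] $\sigma$ so small that rounding an outcome to the nearest entry of $\theta$ recovers its mean except with probability $\eta/(3L^2)$.
\end{itemize}
Since $\eta<1/2$, the mean \eqref{eq:theta} determines both the message and whether the skills agree. Pairing agents of equal skill gives $V^*\ge(1-\eta)D_T$.

\begin{proof}[Proof of Part (i)]
Give uncovered agents the label $0$. For a covered agent $v$, select a copy of a motif $H$ rooted at $v$, with edges $e_1,e_2,\dots$. Read the messages on these edges by rounding. For each template $\tau=(H,f)$, compute
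\[
S_f=\sum_j j\,W_{e_j}(\tau)\in\F_p .
\]
If exactly one $S_f$ lies in $[Q]$, use it as the label of $v$. Otherwise use $0$.

Except with probability $2\eta/3$, the rounding is correct and the tags in the copy are distinct. Condition on the skills and on distinct tags, which define a template $\tau_0=(H,f_0)$. For the true messages,
\[
S_f=\sum_{h}\sum_wA_{\tau_0}(f_0(h),w)\,k_h(\tau,w),
\]
where $k_h$ is the key table of the agent at vertex $h$. By \eqref{eq:keys}, $S_{f_0}=x_v$.

For any $f$, the sum $S_f$ is uniform on $\F_p$ unless every row $A_{\tau_0}(f_0(h),\cdot)$ is a multiple of $A_\tau(f_0(h),\cdot)$. Suppose the latter holds. By symmetry and connectedness, the multipliers equal one constant $c_0\ne0$. The two matrices have equally many nonzero entries, so $A_{\tau_0}=c_0A_\tau$. If $H$ has $e$ edges, the entries of each matrix sum to $e(e+1)\ne0$ in $\F_p$, so $c_0=1$. Thus $f$ and $f_0$ map every edge to the same unordered pair. As $H$ is connected and has at least two edges, $f=f_0$.

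Some other $S_f$ therefore lies in $[Q]$ with probability at most $|\cP|Q/p$. Altogether, a covered agent's label equals its skill with probability at least $1-\eta$. For $y\in[Q]$, put $a_y=\Pr(\Lambda=y)$ and $b_y=\Pr(\Lambda=y,\ x\ne y)$. The sum in \eqref{eq:plan} is at least
\[
(1-\eta)\sum_{y:\,a_y>0}\frac{(a_y-b_y)^2}{a_y}\ \ge\ (1-\eta)\sum_y(a_y-2b_y)\ \ge\ (1-\eta)(c-2\eta)\ \ge\ c-3\eta .
\]
Since $3\eta D_T\le\epsilon$, the claim follows.
\end{proof}

For part (ii), let $G$ have maximum degree at most $D$, and let $(u,x)$ now denote the vectors of tags and skills. Let $C$ be the set of agents who share a tag or a skill with another agent within distance $2L$. Let $B$ be the set of agents within distance $L$ of $C$, and let $S$ be the set of covered agents.

\begin{lemma}\label{lem:leak}
Fix $G$. Suppose that $(u,x)$ and $(u',x')$ give the same set $C$ and agree on $B$. Suppose also that either (a) $S=\emptyset$, or (b) $u=u'$ and $x,x'$ agree on $S$. Then $(\theta(Z_i,Z_j))_{ij\in G}$ has the same conditional law given $(u,x)$ as given $(u',x')$.
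\end{lemma}

\begin{proof}
Skills can agree on an edge only if both endpoints lie in $C\subseteq B$. It therefore suffices to compare the laws of the messages, which we do through their Fourier coefficients.

Let $\omega$ be a primitive $p$th root of unity. For an array $\gamma=(\gamma_\tau(e))$ over $\F_p$, indexed by templates and edges, define
\[
g_{\tau,i}(w)=\sum_{j\sim i:\ u_j=w}\gamma_\tau(ij).
\]
Given $(u,x)$, keys are independent across agents and templates, so
\[
\E\Big[\omega^{\sum_{\tau,e}\gamma_\tau(e)W_e(\tau)}\Bigm|u,x\Big]=\prod_{\tau,i}\E\Big[\omega^{\sum_wg_{\tau,i}(w)k_i(\tau,w)}\Bigm|u_i,x_i\Big].
\]
By \eqref{eq:keys}, this vanishes unless there are scalars $c_{\tau,i}$ with $g_{\tau,i}=c_{\tau,i}A_\tau(u_i,\cdot)$ for all $\tau,i$. Call such a $\gamma$ \textit{balanced}, and take $c_{\tau,i}=0$ when $g_{\tau,i}=0$. The coefficient of a balanced array is
\begin{equation}\label{eq:fourier}
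\omega^{\sum_{\tau,i}c_{\tau,i}\,x_i\one\{u_i=r_\tau\}}.
\end{equation}

Let $\gamma$ be balanced and $\tau=(H,f)$. We claim that if $\gamma_\tau$ is nonzero on an edge at some $i\notin B$, then $i$ lies in a copy of $H$ whose tags are given by $f$. To see this, note that the tags within distance $L$ of $i$ are distinct. Suppose $v$ is within distance $L-1$ of $i$ and meets an edge where $\gamma_\tau\ne0$. Then $g_{\tau,v}\ne0$, so $u_v=f(h)$ for some $h$. For every neighbor $h'$ of $h$, balance then gives an edge with $\gamma_\tau\ne0$ from $v$ to an agent tagged $f(h')$. Starting at $i$ and following shortest paths of $H$, we find every tag of the template within distance $L-1$. Each such tag has a unique bearer in the ball of radius $L$, so these agents form the required copy.

In case (a), the claim shows that balanced arrays are supported on edges inside $B$. For arrays with this support, both balance and \eqref{eq:fourier} depend only on the tags and skills in $B$. In case (b), the balanced arrays are the same for the two vectors, and the claim shows that \eqref{eq:fourier} involves $x_i$ only for $i\in B\cup S$.
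\end{proof}

\begin{proof}[Proof of Part (ii)]
Treat the Gaussian noise as part of the policy's randomization, let the policy see the exact means, and condition on all randomization. The policy is then deterministic. Write $\bar G_t=G_1\cup\dots\cup G_t$, with associated sets $C_t,B_t,S_t$, and put $\beta_t=\E|B_t|/n$ for $t\le s$. A possible history through batch $t$ determines $\bar G_t$. It occurs exactly when the means on that graph take the recorded values, so Lemma~\ref{lem:leak} applies to its likelihood.

Let $t<s$. All degrees in $\bar G_t$ are below $D$, so $S_t=\emptyset$. Condition on the history, on $C_t$, and on the tags and skills in $B_t$. By Lemma~\ref{lem:leak}(a), $(u,x)$ is uniform over the vectors that give this set $C_t$ and these values on $B_t$.

Take $i\notin B_t$. Given all other coordinates, $u_i$ is uniform over the tags not used by other agents within distance $2L$, and there are at least $Q-\Delta$ of these. The same holds for $x_i$. Hence, for any $j\ne i$, each of the events $u_i=u_j$ and $x_i=x_j$ has conditional probability at most $q$.

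The history determines $\bar G_{t+1}$, so $i$ belongs to $C_{t+1}$ with conditional probability at most $2\Delta q$. Consequently,
\[
\beta_0=0,\qquad\beta_{t+1}\le\Delta(\beta_t+2\Delta q).
\]
By induction, $\beta_t\le(2\Delta)^{t+1}q\le\eta$ for $t\le s$. For $t<s$, expected output per agent in batch $t+1$ is at most $d_{t+1}(\beta_t+q+\eta)\le3\eta d_{t+1}$.

For batch $s+1$, condition on the history, on all tags, on $C_s$, and on the skills in $B_s\cup S_s$. Lemma~\ref{lem:leak}(b) and the same argument show that $x_i=x_j$ has conditional probability at most $q$ whenever $i\notin B_s\cup S_s$ and $j\ne i$. Expected output in this batch is at most $d_{s+1}(\E|S_s|/n+3\eta)$. Summing over batches completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:graphs}}\label{app:graphs}

A \textit{test} consists of a finite set of words in generators $g_1,\dots,g_m$ and their inverses, together with a list of accepted subsets of these words. When the generators act as permutations of a set $X$, a point \textit{passes} if the subset of words that fix it is accepted. We use the following result.

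\begin{lemma}[\citealp{BCLV24,BCV25}]\label{lem:bclv}
From a Turing machine $M$ one can compute a test and a rational $\lambda>0$ such that:
\begin{itemize}
\item[(a)] if $M$ halts, the supremum of the passing share over finite actions is one;
\item[(b)] otherwise, the passing share is at most $1-\lambda$ in every finite action;
\item[(c)] for some $M$ that does not halt, almost every point passes in some measure-preserving action on an atomless probability space.
\end{itemize}
\end{lemma}

Parts (a) and (b) combine Theorems 7.3 and 7.4 of \citet{BCLV24}, the latter proved in \citet{BCV25}. Their tests draw one of finitely many challenges at random. Requiring a point to pass every challenge of positive probability preserves both statements.

For (c), their Theorem 1.10(2) approximates from above the best value of a test over invariant random subgroups. The machines for which that value is below one are thus recursively enumerable. None of them halts, so they cannot include all non-halting machines. Hence some non-halting machine has value one, and the value is attained by compactness. Every invariant random subgroup of a finitely generated group is the stabilizer of a random point in a measure-preserving action \citep{AGV14}. Taking the product with $[0,1]$, on which the generators act trivially, removes atoms.

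We may assume $m\ge2$. Let $\ell\ge1$ bound the lengths of the test words.

\medskip\noindent\textit{Encoding an action.}
Form a multigraph on $X\times\mathbb Z_{2m}$. For $j=1,\dots,2m$, join $(x,j-1)$ to $(x,j)$ by an edge marked $j$. For $i=1,\dots,m$, join $(x,2i-2)$ to $(g_ix,2i-1)$ by $D-2$ parallel edges marked $2m+1$. This multigraph is a union of $D$ perfect matchings: two from the cycles and $D-2$ from the parallel edges.

A \textit{bead} is $K_{D,D}$ with one edge removed. Replace each edge marked $j$ by a chain of $j$ beads, each entered and left through the ends of its missing edge. The resulting graph $G(X)$ is simple, triangle-free and $D$-regular. Since $K_{D,D}$ splits into $D$ perfect matchings, so does $G(X)$. Its vertex set is the product of $X$ with a fixed finite set, and it is a $D$-network whenever the action preserves a probability measure. The vertices on four-cycles are exactly the bead vertices.

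\medskip\noindent\textit{Decoding a graph.}
In any graph of maximum degree at most $D$, consider the subgraph induced by the vertices on four-cycles. For $j\le2m+1$, a \textit{$j$-link} between distinct vertices $v$ and $w$ is a component of this subgraph with $2Dj$ vertices whose only outgoing edges are one to $v$ and one to $w$. An \textit{anchor} is a vertex with both a $1$-link and a $2m$-link. For anchors $v,w$, write $v\to_iw$ if they are joined by successive links marked
\[
1,\dots,2i-2,\quad 2m+1,\quad 2i-1,\dots,1 .
\]
In $G(X)$ the anchors are the vertices $(x,0)$, and $\to_i$ is the action of $g_i$. Compute $\rho\ge1$ that bounds both the distance between related anchors in any graph and the distance from any vertex of any $G(X)$ to an anchor.

Call a vertex $v$ \textit{sound} if there is an anchor within distance $\rho$ and, when $v$ is itself an anchor, two further conditions hold. First, every anchor reachable from $v$ in at most $\ell$ forward or backward steps has exactly one successor and one predecessor under each $\to_i$. Second, the set of test words that lead from $v$ back to $v$ is accepted. Put $J=\lceil D^{\rho+1}/(\epsilon\lambda)\rceil$. Call $v$ \textit{good} if all vertices within distance $(J+1)\ell\rho$ are sound.

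Let $N_R(v)$ be the rooted graph formed by the edges with an endpoint within distance $R$ of $v$. For a computable $R$, goodness of $v$ depends only on $N_R(v)$. Let $\cH$ consist of the motifs of maximum degree at most $D$ that equal $N_R$ of their root, have a good root, and have degree exactly $D$ at every vertex within distance $R$ of the root. In a graph of maximum degree at most $D$, a copy of such a motif rooted at $v$ must be all of $N_R(v)$. Covered vertices are therefore good. In a $D$-regular graph the converse also holds.

\begin{proof}[Proof of Parts (i) and (iii)]
In $G(X)$, the only unsound vertices are the anchors of points that fail the test. Each prevents a bounded number of vertices from being good. The claims follow from Lemma~\ref{lem:bclv}(a) and (c).
\end{proof}

\begin{proof}[Proof of Part (ii)]
Suppose that a graph on $n$ vertices has more than $\epsilon n$ good vertices. Let $U_j$ be the set of vertices at distance greater than $j\ell\rho$ from every unsound vertex, so that $|U_{J+1}|>\epsilon n$. Some $j\in\{0,\dots,J-1\}$ has $|U_j\setminus U_{j+1}|\le n/J$. Let $X$ be the set of anchors in $U_j$. Every vertex of $U_{J+1}$ is within distance $\rho$ of $X$, so $|X|>\epsilon n/D^{\rho+1}$.

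Each $\to_i$ restricts to a partial injection of $X$. Extend it arbitrarily to a permutation. From an anchor in $U_{j+1}$, every word of length at most $\ell$ stays in $X$, so that anchor passes the test in the extended action. The failing share is at most $n/(J|X|)<\lambda$, contrary to Lemma~\ref{lem:bclv}(b).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:continuum}}

\begin{proof}
We may take $\epsilon$ rational. Apply Proposition~\ref{prop:graphs} with $D=D_s$ and tolerance $\epsilon/(2d_{s+1})$, and then Proposition~\ref{prop:realize} with tolerance $\epsilon/2$.

If $M$ halts, there are finite networks with coverage tending to one. The values of their local plans are at most $V$, which gives Theorem~\ref{thm:main}(i). If $M$ does not halt, every policy on every finite pool earns at most $\epsilon$ in the first $s+1$ batches and at most $D_T-D_{s+1}$ afterwards. This gives part (ii). For Theorem~\ref{thm:continuum}, use the machine of Proposition~\ref{prop:graphs}(iii) and apply Proposition~\ref{prop:realize}(i) to its atomless network.
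\end{proof}

\subsection{Proof of Theorem~\ref{thm:two} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $T=1$, then $V=d_1\bar\theta$, and disjoint cliques attain it up to $d_1^2/n$. Otherwise, either $T=2$, or $T=3$ and $d_1=d_2=1$. Fix $\epsilon\in(0,1)$. Constants in $O(\cdot)$ depend only on the schedule, and $C$ denotes constants computable from the economy, the schedule and $\epsilon$. It suffices to prove
\begin{equation}\label{eq:rate}
V_N\ge V_n-O(\epsilon)-C/\sqrt N\qquad\text{for all }n,N .
\end{equation}
Fix a deterministic policy on $n$ agents. The tasks before batch $T$ form a multigraph $G$ of paths and cycles, which is determined before the outcomes of batch $T-1$. The posterior is proportional to the prior times the product of the edge likelihoods.

\medskip\noindent\textit{Step 1: Cutting the network.}
Choose $b$ such that $\Pr(|Y|>b)\le\epsilon$ for every type pair. Call an edge \textit{mild} if its outcome satisfies $|Y|\le b$. The $K\times K$ likelihood matrix of every edge is positive, and on mild edges the ratios of its entries have a computable bound. In Hilbert's projective metric, positive matrices are nonexpanding, and those with bounded ratios have bounded image and contract by an explicit factor \citep{Bi57}. Multiplication by the prior weights is an isometry. We can therefore compute $k\ge1$ such that any product containing $k$ mild matrices maps all nonzero nonnegative vectors to vectors that are proportional up to a factor $e^\epsilon$.

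Take an even $L\ge\max\{4,k/\epsilon\}$. Delete at most $3n/L$ edges of batch $T-1$, chosen as a function of $G$, so that the remaining components have at most $L$ agents. Call these components \textit{cells}. Call an agent \textit{shielded} if, within its cell, at least $k$ mild edges separate it from each endpoint of a deleted edge. The number of unshielded agents is at most $6kn/L$ plus twice the number of edges that are not mild. Its expectation is $O(\epsilon n)$.

For two shielded agents, the conditional law of their types given the types at the endpoints of deleted edges varies by $O(\epsilon)$ in total variation with those types. The true posterior, and the posterior that ignores deleted edges, are both mixtures of these conditional laws. They therefore agree on that pair up to $O(\epsilon)$.

\medskip\noindent\textit{Step 2: Rounding outcomes.}
Partition the outcome space into finitely many bins. Use one tail bin of probability at most $\epsilon/L$ under every type pair, and intervals on which every density varies by a factor at most $e^{\epsilon/L}$. For binary outcomes use the two outcomes. The \textit{record} of a cell is its graph with each edge marked by its batch and bin. Its \textit{layout} is the record with the bins of batch $T-1$ erased.

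In expectation, only $O(\epsilon n)$ agents lie in cells with a tail outcome. In all other cells, replacing outcomes by bins changes the cell's posterior by $O(\epsilon)$.

Let $X$ be the vector counting cells of each record. Let $\Phi(X)$ be the largest total expected output in batch $T$, crediting both participants, when cells are independent and follow their posteriors given their records. The policy's expected output per agent in that batch is at most $\E\Phi(X)/n+O(\epsilon)$.

\medskip\noindent\textit{Step 3: A linear program for the last batch.}
The \textit{class} of an agent is its cell's record and its position in the cell. A \textit{configuration} specifies a record, the last-batch edges inside the cell, and the classes of the outside partners requested by each agent, subject to the workload $d_T$. Choose nonnegative masses of configurations with total $X_r$ for each record $r$. Require that, for any two classes, the requests in the two directions have equal mass. Let $\Phi^*(X)$ be the maximal output of this linear program. It is continuous, concave and positively homogeneous, and $\Phi\le\Phi^*$.

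Conversely, round an optimal solution down. Greedily join opposite requests from agents who lie in different cells and are not yet linked. Each request conflicts with at most $C$ others, and rounding creates imbalances of at most $C$. So at most $C$ requests remain, and $\Phi^*\le\Phi+C$ on integer vectors.

Adding a cell of $j$ agents changes $\Phi$ by at most $2jd_T$. By scaling, $\Phi^*$ is $2d_T$-Lipschitz in the $\ell^1$ norm $\|\cdot\|$ that weights each record by its number of agents.

\medskip\noindent\textit{Step 4: Imitation with $N$ agents.}
Let $a_\nu$ be the expected number of cells with layout $\nu$, divided by $n$. We form about $Na_\nu$ such cells and leave the remaining agents idle. For $T=2$ this only requires rounding. For $T=3$, pair the same share of agents in batch 1 as the original policy, up to rounding. The original cells partition its first-batch pairs and single agents. Hence the number of new pairs in each bin differs from the number required by at most $C\sqrt N$ in expectation. Batch 2 can then assemble the required layouts, up to an expected shortfall of $C\sqrt N$.

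The new policy uses only bins. Given their layouts, its cells are independent and follow the corresponding posteriors exactly. Under the original policy, the posterior of a cell before batch $T-1$ is within $O(\epsilon)$ of this, unless the cell has a tail outcome. The new record counts $X'$ therefore satisfy
\[
\E\big\|X'/N-\E X/n\big\|\le O(\epsilon)+C/\sqrt N .
\]
A bound of the same form holds for the difference in output per agent before batch $T$, since deleted edges contribute $O(1/L)$. In batch $T$, the new policy earns
\[
\frac{\E\Phi(X')}N\ge\Phi^*\Big(\frac{\E X}n\Big)-O(\epsilon)-\frac C{\sqrt N}\ge\frac{\E\Phi(X)}n-O(\epsilon)-\frac C{\sqrt N},
\]
by Step 3 and Jensen's inequality. With Step 2, this proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The equivalence follows from Theorem~\ref{thm:two}, Remark~\ref{rem:finite}, and Theorem~\ref{thm:main} with $s=T-1$. For the second claim, take $\epsilon<(d_T-c)/2$ in Theorem~\ref{thm:main}. A computable bound $n_0$ would let us approximate $\max_{n\le n_0}V_n$. This maximum is at least $d_T-c-\epsilon$ if $M$ halts and at most $\epsilon$ otherwise, so we could decide halting.
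\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
Take $\cH$ from Proposition~\ref{prop:graphs} with $D=3$ and tolerance $\epsilon'=\epsilon/16$. Let $R$ bound the distance from the root in all its motifs.

\medskip\noindent\textit{Step 1: Motifs made of triangles.}
Consider a triangle-free graph $F$ of maximum degree three and an edge $e$ with an endpoint covered by $\cH$. Require every vertex within distance $R+2$ of $e$ to have degree three. In the line graph of $F$, each such vertex gives a triangle, whose \textit{layer} is the vertex's distance from $e$. The union of these triangles, rooted at $e$, is a motif. Let $\cH'$ contain one representative of each rooted isomorphism class so obtained. This family is finite and computable.

If $M$ halts, line graphs of the networks in Proposition~\ref{prop:graphs}(i) give a $4$-regular graph with $\cH'$-coverage at least $1/2$. In particular, if $\cH'$ is empty then $M$ does not halt, and a constant $\theta=1/2$ proves the theorem. Assume it is nonempty.

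Now take a copy of a member of $\cH'$ in any graph $G$ with $n$ vertices and maximum degree at most four. Vertices of triangles in layers at most $R+1$ have degree four in the copy, and so have no other edges in $G$. Since $F$ is triangle-free, every triangle of $G$ that meets a triangle in a layer at most $R$ is one of the listed triangles. This has two consequences.

First, each vertex of $G$ is the root of at most one copy of a member of $\cH'$. Layer $0$ consists of the two triangles through the root. Each further layer is then forced, because the second triangle through a vertex consists of that vertex and its two remaining neighbors.

Second, if $M$ does not halt, then $\cov_{\cH'}(G)\le2\epsilon'$. To see this, form a graph $G_0$ whose vertices are the triangles of $G$ that share no edge with another triangle. Join two of them if they share a vertex. Then $G_0$ has maximum degree at most three and at most $2n/3$ vertices. Each copy embeds in $G_0$ the part of $F$ within distance $R$ of $e$, so its root lies in a triangle that is covered by $\cH$ in $G_0$. At most $3\epsilon'(2n/3)$ vertices lie in such triangles.

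\medskip\noindent\textit{Step 2: The economy.}
Regard the members of $\cH'$ as disjoint graphs, with $N$ vertices in total and at most $\bar e$ edges each. A type consists of a \textit{position} $h$, uniform on these $N$ vertices, and a sign $\xi(e)$ for each motif edge $e$ at $h$. At a root the signs are independent and uniform, and $x$ denotes their product. Elsewhere they are uniform subject to having product one, and $x=0$.

For a small rational $\delta>0$, put $\theta=(1+\delta W)/2$, where
\[
W(z,z')=\begin{cases}
w_e\,\xi(e)\xi'(e)&\text{if the positions are the two ends of a motif edge }e,\\
xx'&\text{otherwise.}
\end{cases}
\]
Set $w_e=1$, except on one edge of each $H\in\cH'$, where
\[
w_e=N^{v(H)-N}\,\delta^{\bar e-e(H)}/\operatorname{aut}(H).
\]
Here $v(H)$, $e(H)$ and $\operatorname{aut}(H)$ count the vertices, edges and root-preserving automorphisms. Then $|W|\le1$ and $\bar\theta=1/2$. Put $\mu=N^{-N}\delta^{\bar e}$ and $d_2=\lceil\mu^{-2}\rceil$. Below, constants in $O(\cdot)$ are computable from $\cH'$ and do not depend on $\delta$, the network or the outcomes.

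Let $G$ be the first network, and code its outcomes as $y_{ij}\in\{-1,1\}$. The posterior is proportional to $\prod_i\pi(z_i)\prod_{ij\in G}(1+\delta y_{ij}W(z_i,z_j))$. Write $m_i=\E[x_i\mid y]$.

\medskip\noindent\textit{Step 3: Only the means $m_i$ matter.}
Reverse the signs of the three edges of one motif triangle, simultaneously for all agents. This preserves $\pi$, $x$ and $W$, and hence the posterior. Every motif edge lies in a triangle, so $\E[\xi_i(e)\one\{h_i=h\}\mid y]=0$ for each $e$ at $h$. Under the product of two posterior marginals, the mean of $W(Z_i,Z_j)$ is therefore exactly $m_im_j$.

To control dependence, we use the argument of \citet{Do70}. Changing one neighbor's type changes an agent's conditional law by at most $2\delta$ in total variation. Fix two assignments of types to the agents at distance at least $r$ from $i$. Couple the two conditional posteriors so as to minimize the expected number of disagreements. Resampling one coordinate shows that the disagreement probabilities satisfy $p_j\le2\delta\sum_{j'\sim j}p_{j'}$ at every unconditioned $j$. Thus $p_i\le(8\delta)^r$. For $\delta\le1/64$, it follows that
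\begin{equation}\label{eq:cov}
\sum_{j\ne i}\big|\E[W(Z_i,Z_j)\mid y]-m_im_j\big|\le2\sum_{r\ge1}4^r(8\delta)^r=O(\delta).
\end{equation}

\medskip\noindent\textit{Step 4: The leading term of $m_i$.}
By the same coupling bound, we may compute $m_i$ from the ball of radius $\bar e+1$ around $i$, with error $O(\delta^{\bar e+1})$. In that ball the normalizing constant is $1+O(\delta)$, and the numerator is
\[
\sum_{S}\delta^{|S|}\Big(\prod_{jj'\in S}y_{jj'}\Big)\,\E_\pi\Big[x_i\prod_{jj'\in S}W(Z_j,Z_{j'})\Big],
\]
where $S$ ranges over sets of edges.

Fix $S$ and the agents' positions, and suppose that the average over signs is nonzero. Then $i$ is at a root. Each edge of $S$ either represents a motif edge or joins two agents at roots. At each agent $j$, all motif edges at its position must be represented with the same parity $c_j$. If $j$ is at a root, $c_j$ must also equal, modulo two, $\one\{j=i\}$ plus the number of edges of $S$ from $j$ to other agents at roots.

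Summing the last condition over agents at roots shows that $\sum c_j$ is odd over the agents at the root of some $H\in\cH'$. For a motif edge $hh'$, the number of edges of $S$ representing it has the parity of $\sum_{j\text{ at }h}c_j$, and also of $\sum_{j\text{ at }h'}c_j$. Since $H$ is connected, every edge of $H$ is represented an odd number of times.

The specially weighted edge is therefore present, and the term is $O(\delta^{\bar e+1})$ unless $|S|=e(H)$. In that case, each edge of $H$ is represented once and $S$ has no other edges. At each position of $H$, one agent meets all the corresponding edges, and the agent at the root is $i$. So $S$ is a copy of $H$ rooted at $i$.

Such a copy admits $\operatorname{aut}(H)$ assignments of positions. Each has probability $N^{-v(H)}$, and the product of its signs is one. The copy thus contributes $\pm\mu$. By the uniqueness in Step 1,
\begin{equation}\label{eq:mi}
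|m_i|=\mu\big(\one\{i\text{ is covered by }\cH'\}+O(\delta)\big).
\end{equation}

\medskip\noindent\textit{Step 5: The gain.}
The first batch earns at most $4\bar\theta$, with equality for a regular network. Suppose that $M$ does not halt. Using \eqref{eq:cov}, \eqref{eq:mi}, $m_im_j\le(m_i^2+m_j^2)/2$ and $d_2\mu^2\ge1$, we obtain
\[
\Gamma\le\tfrac12\delta d_2\mu^2\big(2\epsilon'+O(\delta)\big).
\]

If $M$ halts, start with many copies of a $4$-regular graph of coverage at least $1/2$. Sort the agents into three groups: covered with $m_i>0$, covered with $m_i<0$, and uncovered. In batch 2, form cliques of size $d_2+1$ within each group, which leaves at most $3d_2$ agents over. Letting $n\to\infty$ gives
\[
\Gamma\ge\tfrac12\delta d_2\mu^2\big(\tfrac12-O(\delta)\big).
\]
Take $\gamma_0=\delta d_2\mu^2/8$. A sufficiently small, computable $\delta\le\epsilon$ gives both claims.
\end{proof}

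\end{document}
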